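\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hF}{\widehat{F}}

\begin{document}
\title{Redistributor: Asymptotic Normality by Conditioning on the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and complete proof of the main theorem of Harar, Elbr{\"a}chter, D{\"o}rfler, and Johnson, which says that the Redistributor transformation learned from $n$ samples is asymptotically normal at a fixed input. Once the rank of the input among the samples is known, the rescaled error is determined up to a vanishing amount. Its distribution is therefore an average over ranks, and dominated convergence identifies the limit. No limit theorem of probability is used. This dispenses with the empirical process theory of the original proof, and also with the central limit theorem, Slutsky's lemma, and the delta method, on which the usual scalar shortcut rests. The theorem is obtained under weaker assumptions, and the same computation gives the asymptotic mean squared error.
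\end{abstract}

\noindent
\textbf{Keywords} Quantile transform $\cdot$ Asymptotic normality $\cdot$ Ranks $\cdot$ Binomial distribution $\cdot$ Elementary proof

\section{Introduction}
\noindent
Redistributor \cite{HEDJ} moves data from a source distribution to a prescribed target distribution. It estimates the cumulative distribution function (CDF) $F$ of the source by interpolating between the sorted samples, and composes the estimate with the percent-point function (PPF) $g$ of the target. The theoretical guarantee for this procedure is \cite[Prop.~6.7]{HEDJ}: at an input $x$, the error multiplied by $\sqrt n$ converges in distribution to a centered Gaussian with variance $g'(F(x))^2F(x)(1-F(x))$.

We prove this guarantee from the definition of convergence in distribution, using the mean value theorem and the dominated convergence theorem. The entire proof is in Section~\ref{sec:math}.

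\section{Related Work}
\noindent
The proof in \cite{HEDJ} takes place in a Banach space of functions and combines Donsker's theorem with the functional delta method. Such tools are well suited to statements that are uniform in $x$, e.g.\ the confidence bands of \cite{POI}. For a single $x$ there is a standard shortcut, which is the simplest earlier argument we know of. One applies the central limit theorem to the empirical CDF at $x$, absorbs the interpolation error by Slutsky's lemma, and finishes with the scalar delta method \cite[Prop.~2.17, Lem.~2.8, Thm.~3.1]{vdV}. Both arguments are compared with ours in Section~\ref{sec:comparisons}.

The ideas we combine are classical. Comparing a binomial probability with the central one through consecutive ratios goes back to de Moivre, and Feller's treatment \cite[Ch.~VII]{Feller} is the closest predecessor of our Lemma~\ref{lem:weights}. For later elementary approaches to the normal approximation of the binomial, see \cite{Proschan,BM,Cerf}. Rescaling an integrand around its maximum and applying dominated convergence is Laplace's method, as used for Stirling's formula in \cite{DF,Lou}. The passage from convergence of densities to convergence of distributions is due to Scheff{\'e} \cite{Scheffe}. Finally, the device of differentiating along deterministic sequences underlies the proofs of the delta method by Skorokhod's representation \cite{Billingsley} and by the extended continuous mapping theorem \cite[Thm.~20.8]{vdV}.

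\section{Our Contribution}
\noindent
The earlier arguments first establish a Gaussian limit and then transfer it twice, once to the interpolated CDF and once through $g$. We perform both operations for a fixed rank, where they are deterministic, and average afterwards. No limit then has to be transferred. To keep the averaging short, we write the ratios of the rank probabilities in terms of the logit function, so that one identity supplies both their limit and an integrable bound. Their normalizing constant cancels and is never computed. What we contribute is this arrangement of the proof; the limit law itself is that of \cite{HEDJ}.

\section{Description of the Method}\label{sec:desc}
\noindent
Let $X_1,\dots,X_n$ be independent samples with CDF $F$, and fix $x\in\R$ with $F(x)\in(0,1)$. We write
\[
 p:=F(x),\qquad q:=1-p,\qquad N:=n+1,\qquad K_n:=\#\{i\le n\colon X_i\le x\}.
\]
We call $K_n$ the \emph{rank} of $x$. The empirical CDF $F_n$ satisfies $F_n(x)=K_n/n$, and
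\[
 b_k:=\P[K_n=k]=\binom nk p^kq^{n-k}\qquad (0\le k\le n),
\]
with $b_k=0$ for all other integers $k$. Given an estimator $\hF_n$ of $F$, the rescaled error of the transformation is
\[
 W_n:=\sqrt n\,\big(g(\hF_n(x))-g(p)\big).
\]
As usual, $W_n\rightsquigarrow W$ means that $\E f(W_n)\to\E f(W)$ for all bounded continuous $f\colon\R\to\R$.

In \cite[Prop.~6.7]{HEDJ} it is assumed that $F$ is continuous, that $g\in C^1((0,1),\R)$,\footnote{Since $\hF_n(x)$ may fall outside $(0,1)$, we regard $g$ as extended to $\R$. Proposition~\ref{prop:main} holds for every extension.} and that $\hF_n$ is built from the sorted samples by a rule which guarantees $\|\hF_n-F_n\|_\infty\le Cn^{-c}$ for some $C>0$ and $c>\frac12$. The conclusion is
\begin{equation}\label{eq:goal}
 W_n\rightsquigarrow g'(p)\,\mathbb G_F(x)\sim\mathcal N\big(0,g'(p)^2pq\big).
\end{equation}
Here $\mathbb G_F$ is the centered Gaussian process with covariance $\min\{F(s),F(t)\}-F(s)F(t)$, so $\mathbb G_F(x)$ is simply an $\mathcal N(0,pq)$ variable. All we will need from the estimator is that, almost surely,
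\begin{equation}\label{eq:close}
 |\hF_n(x)-K_n/n|\le\eps_n,\qquad\text{for constants $\eps_n$ with }\sqrt n\,\eps_n\to0 .
\end{equation}
Under the assumptions above this holds with $\eps_n=Cn^{-c}$.

\section{Mathematical Considerations}\label{sec:math}
\noindent
We label the ranks by a real parameter $z$ and measure their probabilities relative to a central one. Let
\[
 m:=\lfloor Np\rfloor\in\{0,\dots,n\},\qquad k_n(z):=m+\lfloor z\sqrt n\rfloor,\qquad \rho_n(z):=b_{k_n(z)}/b_m .
\]

\begin{lemma}\label{lem:weights}
For every $z\in\R$ we have $\rho_n(z)\to e^{-z^2/(2pq)}$, and $\rho_n(z)\le e^{-\max\{|z|-2,\,0\}^2}$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Put $k:=k_n(z)$ and $\ell:=|k-m|$, so that $\ell$ is within $1$ of $|z|\sqrt n$. We may assume $0\le k\le n$, since this holds for large $n$ and $\rho_n(z)=0$ otherwise. With $L(u):=\log\frac{u}{1-u}$ we have
\[
 \log\frac{b_{j-1}}{b_j}=\log\frac{jq}{(N-j)p}=L(j/N)-L(p)\qquad(1\le j\le n).
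\]
For $1\le i\le\ell$, let $u_i:=(m+i)/N>p$ if $k>m$, and $u_i:=(m+1-i)/N\le p$ if $k<m$. Telescoping from $m$ to $k$ and applying the mean value theorem gives
\begin{equation}\label{eq:key}
 -\log\rho_n(z)=\sum_{i=1}^{\ell}|L(u_i)-L(p)|=\sum_{i=1}^{\ell}\frac{|u_i-p|}{\xi_i(1-\xi_i)},
\end{equation}
with $\xi_i$ between $p$ and $u_i$. As $\frac{i-1}N\le|u_i-p|\le\frac iN$, the sum of the numerators lies between $\frac{\ell(\ell-1)}{2N}$ and $\frac{\ell(\ell+1)}{2N}$, and thus tends to $z^2/2$. The denominators tend to $pq$ uniformly in $i$, because $|\xi_i-p|\le\ell/N\to0$. This proves the limit.

The denominators are also at most $\frac14$, and $N\le2n$, so \eqref{eq:key} is at least $\ell(\ell-1)/n\ge0$. For $|z|\ge2$ we have $\ell-1\ge(|z|-2)\sqrt n$, which proves the bound.
\end{proof}

The following statement contains \eqref{eq:goal}. It does not require continuity of $F$, nor smoothness of $g$ away from $p$, nor control of $\hF_n$ away from $x$. The case $g'(p)=0$ is included.

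\begin{proposition}\label{prop:main}
Let $F$ be a CDF with $p=F(x)\in(0,1)$, let $g\colon\R\to\R$ be differentiable at $p$, and let $\hF_n$ satisfy \eqref{eq:close}. Then, with $Z\sim\mathcal N(0,pq)$,
\[
 W_n\rightsquigarrow g'(p)Z\sim\mathcal N\big(0,g'(p)^2pq\big).
\]
\end{proposition}

\begin{proof}
Let $f$ be bounded and continuous, and let\footnote{In \cite{HEDJ} measurability is deferred to \cite{vdV}, where $\rightsquigarrow$ is defined by outer expectations. This case is covered as well. If $W_n$ is not measurable, discard the null set on which \eqref{eq:close} fails and run the proof twice, taking for $\psi_n(z)$ the supremum and then the infimum of $f(W_n)$ on $\{K_n=k_n(z)\}$. The two resulting quotients in \eqref{eq:average} enclose the outer and inner expectations of $f(W_n)$ and have the same limit.}
\[
 \psi_n(z):=\E\big[f(W_n)\mid K_n=k_n(z)\big],
\]
with $\psi_n(z):=0$ if $k_n(z)\notin\{0,\dots,n\}$.

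First fix $z$. Write $g(p+t)-g(p)=tD(t)$, where $D$ is continuous at $0$ with $D(0)=g'(p)$. With $V_n:=\sqrt n(\hF_n(x)-p)$ we then have $W_n=V_nD(V_n/\sqrt n)$. Since $|k_n(z)-np-z\sqrt n|\le2$, assumption \eqref{eq:close} gives
\begin{equation}\label{eq:pinned}
 |V_n-z|\le 2/\sqrt n+\sqrt n\,\eps_n\qquad\text{on }\{K_n=k_n(z)\}.
\end{equation}
The right-hand side is deterministic and tends to $0$. Hence $W_n\to g'(p)z$ uniformly on these events, and $\psi_n(z)\to f(g'(p)z)$.

Now average over $z$. The function $k_n$ takes each integer value on an interval of length $1/\sqrt n$. The law of total probability therefore gives $\E f(W_n)=\sqrt n\,b_m\int\psi_n\rho_n$, and likewise $1=\sqrt n\,b_m\int\rho_n$. Dividing, we obtain
\begin{equation}\label{eq:average}
 \E f(W_n)=\frac{\int_\R\psi_n(z)\rho_n(z)\,\mathrm dz}{\int_\R\rho_n(z)\,\mathrm dz}
 \;\longrightarrow\;
 \frac{\int_\R f(g'(p)z)\,e^{-z^2/(2pq)}\,\mathrm dz}{\int_\R e^{-z^2/(2pq)}\,\mathrm dz}
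 =\E f(g'(p)Z)
\end{equation}
by dominated convergence, which applies because of Lemma~\ref{lem:weights} and $|\psi_n|\le\|f\|_\infty$.
\end{proof}

\section{Use Cases}
\noindent
We now specialize to the estimator for which the theorem was designed. In this section $F$ is continuous, so the samples are almost surely distinct.

\subsection{The Piecewise Linear Estimator}
\noindent
The estimator analyzed in \cite{HEDJ} sends the $k$-th smallest sample to $k/N$ and interpolates linearly. It takes values in $[0,1/N]$ to the left of the samples and in $[n/N,1]$ to their right. If $K_n=k$, then $\hF_n(x)$ and $k/n$ both lie in $[k/N,(k+1)/N]$. Thus \eqref{eq:close} holds with $\eps_n=1/N$, and Proposition~\ref{prop:main} applies. The same is true of any other monotone interpolation.

\subsection{Mean Squared Error}
\noindent
When no bounds on the support are supplied, this estimator is held constant outside the range of the samples, so its values lie in $[1/N,n/N]$. The Gaussian bound in Lemma~\ref{lem:weights} then admits unbounded test functions. The growth condition below covers, e.g., Gaussian and Cauchy targets.

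\begin{corollary}
Let $\hF_n$ be this estimator. Let $g$ be a PPF which is differentiable at $p$ and satisfies $|g(u)|\le A(u(1-u))^{-\alpha}$ on $(0,1)$ for some $A,\alpha\ge0$. Then all moments of $W_n$ converge to those of $g'(p)Z$. In particular,
\[
 n\,\E\big[(g(\hF_n(x))-g(F(x)))^2\big]\to g'(p)^2pq .
\]
\end{corollary}

\begin{proof}
Choose $\eta>0$ with $|D|\le|g'(p)|+1$ on $[-\eta,\eta]$. If $|V_n|\le\eta\sqrt n$, then $|W_n|\le(|g'(p)|+1)|V_n|$. Otherwise $\sqrt n<|V_n|/\eta$, and since $u(1-u)\ge1/(4n)$ on $[1/N,n/N]$,
\[
 |W_n|\le\sqrt n\,\big(A(4n)^\alpha+|g(p)|\big)\le A'|V_n|^{2\alpha+1}
\]
with $A'$ independent of $n$. By \eqref{eq:pinned} we have $|V_n|\le|z|+3$ on $\{K_n=k_n(z)\}$. So if $f$ is a polynomial, $|\psi_n(z)|$ is bounded by a polynomial in $|z|$ that does not depend on $n$. The pointwise convergence of $\psi_n$ used only the continuity of $f$, and \eqref{eq:average} remains valid.
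\end{proof}

\section{Comparisons}\label{sec:comparisons}
\noindent
We compare proofs by what they require in total, including the work inside the theorems they invoke.

\subsection{Comparison with the Functional Proof}
\noindent
The proof in \cite{HEDJ} imports Donsker's theorem, the extended continuous mapping theorem, and the functional delta method. It also needs two lemmas of its own, one computing a Hadamard derivative and one extending Donsker's theorem to $\hF_n$. None of these five results is used here. The second lemma concerns the whole process $\sqrt n(\hF_n-F)$. It serves in \cite{HEDJ} as a step towards \eqref{eq:goal}, and we bypass it rather than reprove it.

\subsection{Comparison with the Scalar Shortcut}
\noindent
The scalar shortcut can be written in three lines, but only because its citations contain the statement. The central limit theorem for $K_n$ is Proposition~\ref{prop:main} for $g(u)=u$ and $\hF_n=F_n$, Slutsky's lemma is the step to general $\hF_n$, and the delta method is the step to general $g$. The table lists what these steps rest on in \cite[Ch.~2--3]{vdV} and what replaces them here.

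\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.15\textwidth}p{0.46\textwidth}p{0.28\textwidth}}
\hline
Step & Scalar shortcut & This paper\\
\hline
Gaussian limit & Central limit theorem, via characteristic functions and L{\'e}vy's continuity theorem & Identity \eqref{eq:key} and dominated convergence\\
From $F_n$ to $\hF_n$ & Slutsky's lemma, via the portmanteau and continuous mapping theorems & Triangle inequality in \eqref{eq:pinned}\\
Applying $g$ & Delta method, via tightness, a stochastic remainder estimate, and Slutsky's lemma again & Definition of the derivative\\
\hline
\end{tabular}
\end{center}

The saving remains if both arguments may quote the normal approximation to the binomial. In its local form \cite[Ch.~VII]{Feller}, this gives that $\varphi_n(z):=\sqrt n\,b_{k_n(z)}$ converges for every $z$ to the density of $\mathcal N(0,pq)$. Lemma~\ref{lem:weights} can then be deleted. Indeed, $\int\varphi_n=1$ and $\E f(W_n)=\int\psi_n\varphi_n$, so Fatou's lemma applied to $(\|f\|_\infty\pm\psi_n)\varphi_n$ finishes the proof. The scalar shortcut still needs the last two rows of the table. Its variant through Skorokhod's representation makes those two steps deterministic, as we do, but must first construct an almost surely convergent copy of the sequence on another probability space. Conditioning on the rank needs no such construction.

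\section{Conclusion}
\noindent
Up to a negligible error, the output of Redistributor at a given input depends only on the rank of that input. Averaging over the rank proves the asymptotic normality theorem of \cite{HEDJ} in full, from one identity for binomial probabilities and dominated convergence. For the piecewise linear estimator with unspecified boundaries, and a target PPF of at most polynomial growth at $0$ and $1$, the same average also yields convergence of all moments.

\end{document}
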